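# The Fourth-Root Rate for Nonparametric Regressions with Independent Discrete Instruments under a Two-Sided Link Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonparametric regression with $p$ bounded, continuous, endogenous regressors and a finite-valued instrument independent of the error. Known convergence rates become arbitrarily slow as ill-posedness increases. We show that the two-sided link condition used to measure ill-posedness prevents this. Suppose that the densities are Lipschitz and the error has a moment of order $\kappa>0$. Suppose also that the regression function is identified in a Sobolev ball of order $s>p$, and that the link holds in the cosine basis with weights between $|k|^{-p}$ and exponential. Then a penalized minimum distance estimator converges at rate $n^{-1/4}$, with no source condition. Under a curvature condition the bound is uniform. With a binary instrument it is then minimax in severely ill-posed models, and in mildly ill-posed models of degree $a\ge s$ with $a>3p(1+\kappa)/2$. In the latter models we also find the minimax rate for marginal effects, which can improve as $a$ grows. Without the upper half of the link condition, the familiar slow rates are minimax.

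## 1. Introduction

A discrete instrument can identify a function of a continuous regressor when it is fully independent of the error. The model is
$$Y=\varphi_\dagger(X)+U,\qquad U\perp W. \tag{1.1}$$
Independence makes $\varphi_\dagger$ a zero of a nonlinear integral operator $T$. The derivative $K=T'_{\varphi_\dagger}$ is compact, so estimation is an ill-posed problem.

Centorrino, Fève and Florens (2025), henceforth CFF, solve it by Landweber–Fridman iteration. Their link condition says that $K$ behaves like $a$-fold integration. Suppose that the error of the starting value has smoothness $s$ and that $T$ is estimated at the parametric rate. Their best bounds for $\varphi_\dagger$ and its derivative are then
$$n^{-s/(2(s+a))}\qquad\text{and}\qquad n^{-(s-1)/(2(s+a))}. \tag{1.2}$$
These are the optimal orders of deterministic regularization theory. CFF prove no statistical lower bound. Their local identification argument also asks for a starting error of smoothness at least $a$, which is demanding when $a$ is large.

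We determine how far (1.2) can be improved when $\varphi_\dagger$ has smoothness $s$. The table gives the minimax root mean integrated squared error for a scalar regressor and a binary instrument. It assumes $s>1$, Lipschitz densities, a finite first moment of $U$, a curvature condition and, in the mild case, $a>3$ (Theorem 5.1).

| Link weights | $\varphi_\dagger$, lower link only | $\varphi_\dagger$, two-sided link | $\varphi_\dagger'$, two-sided link |
|---|---|---|---|
| $k^{-a}$, $s\ge a$ | $n^{-s/(2(s+a))}$ | $n^{-s/(2(s+a))}$ | $n^{-(s-1)/(2(s+a))}$ |
| $k^{-a}$, $s<a$ | $n^{-s/(2(s+a))}$ | $n^{-1/4}$ | $n^{-(a-1)/(4a)}+n^{-(s-1)/(2s+1)}$ |
| $e^{-ak}$ | $(\log n)^{-s}$ | $n^{-1/4}$ | $n^{-1/4+o(1)}+n^{-(s-1)/(2s+1)}$ |

For example, with $s=2$ and $a=6$, the orders in (1.2) are $n^{-1/8}$ and $n^{-1/16}$. The minimax rates are $n^{-1/4}$ and $n^{-1/5}$. The second is the rate for an exogenous regressor.

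The gain comes from combining additivity with full independence. The kernel of $K$ is a difference of densities of $(U,X)$, and the upper half of the link condition says that it is smooth in $x$. The corresponding difference of densities of $(Y,X)$ is observable, and is the same kernel translated by $\varphi_\dagger(x)$. The lower half of the link condition forces the kernel to be nonzero at every $x$, so the translation is always visible. The high frequencies of $\varphi_\dagger$ can therefore be learned without inverting $K$. The more ill-posed the problem, the more frequencies can be learned in this way.

Under mean independence the situation is reversed. There the upper half of the link condition yields the minimax lower bounds of Chen and Reiss (2011), which are logarithmic under severe ill-posedness.

The closest work on (1.1), besides CFF, is Dunker, Florens, Hohage, Johannes and Mammen (2014) and Dunker (2021). They obtain rates for Newton methods under assumed source conditions. Chen, Chernozhukov, Lee and Newey (2014) prove local identification on ellipsoids, and Loh (2019) studies generic identification.

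We borrow three ideas. Minimum distance from independence goes back to Manski (1983). The square-root estimate for errors in the range of $K^*$ is classical (Engl, Kunisch and Neubauer, 1989). Aligning curves by a shift-equivariant feature is standard in curve registration (Kneip and Gasser, 1992). To our knowledge, it has not been observed that the link condition itself supplies the missing smoothness.

Section 2 gives the population results. Section 3 defines the estimators, and Section 4 gives their rates. Section 5 contains the lower bounds. Proofs are in the Appendix.

### Notations

We write $\|\cdot\|$ for the norm of $L^2([0,1]^p)$. For $k\in\mathbb N_0^p$, let $e_k$ be the normalized function $\prod_j\cos(\pi k_jx_j)$, and let $v_k=\langle v,e_k\rangle$. A function is *centered* if it integrates to zero. The norm of $H^\nu$ is given by $\|v\|_\nu^2=\sum_k(1\vee|k|)^{2\nu}|v_k|^2$. This is a Sobolev norm of the even, 2-periodic extension of $v$. For centered $v$, $\|\nabla v\|=\pi\|v\|_1$. The projection on frequencies $|k|<J$ is $\Pi_J$. Unless stated otherwise, constants $c,C>0$ depend only on the fixed parameters in the assumptions.

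## 2. Local identification under a link condition

Let $X\in[0,1]^p$ and $W\in\{1,\dots,L\}$. Independence does not determine the level of $\varphi_\dagger$, so we take it to be centered. Put
$$S=\big(\mathbb 1\{W=w\}-P(W=w)\big)_{w\le L},\qquad T(\varphi)(u)=E\big[S\,\mathbb 1\{Y-\varphi(X)\le u\}\big].$$
Let $\|\cdot\|_U$ be the norm of $L^2(f_U;\mathbb R^L)$. Up to the factors $P(W=w)$, these are the operator and the norm of CFF.

Let $f(u,x,w)$ be the density of $(U,X,W)$, and let $g(u,x)\in\mathbb R^L$ have components $f(u,x,w)-P(W=w)f_{U,X}(u,x)$. Then
$$T(\varphi_\dagger+h)(u)=\int\!\!\int_0^{h(x)}g(u+\theta,x)\,d\theta\,dx,\qquad (Kh)(u)=\int g(u,x)h(x)\,dx. \tag{2.1}$$
Independence gives $K1=0$. Fix $s>p$, $\kappa>0$ and $M\ge1$.

**Assumption 2.1 (Uniform bounds).**

(i) $\varphi_\dagger\in\Phi=\{\varphi\text{ centered}:\|\varphi\|_s\le1\}$.

(ii) $f$ is bounded by $M$ and is $M$-Lipschitz in $(u,x)$.

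(iii) $E|U|^\kappa\le M$, and $P(W=w)\ge1/M$ for all $w$.

Let $t$ be a nonincreasing function on $[0,\infty)$ with
$$t(0)=1,\qquad t(z)\le Mz^{-p},\qquad t(z+1)\ge t(z)/M. \tag{2.2}$$
Write $t_k=t(|k|)$, $\|h\|_-^2=\sum_{k\ne0}t_k^2|h_k|^2$ and $\|h\|_+^2=\sum_{k\ne0}t_k^{-2}|h_k|^2$.

**Assumption 2.2 (Link condition).** For all $h\in L^2$,
$$M^{-1}\|h\|_-\le\|Kh\|_U\le M\|h\|_-.$$

The *mild case* is $t(z)=(1\vee z)^{-a}$ with $a\ge p$. For $p=1$ it is Assumption 4.4 of CFF, read as the usual norm equivalence in a Hilbert scale (Engl, Hanke and Neubauer, 1996, Chapter 8). The *severe case* is $t(z)=\exp(-az^\gamma)$ with $a>0$ and $0<\gamma\le1$. Assumption 2.2 concerns only the law of $(U,X,W)$ and places no restriction on $\varphi_\dagger$.

For a fixed smooth probability density $\omega$ supported in $[-b,b]$, define
$$\Omega(u,x)=\int\omega(u-u')g(u',x)\,du',\qquad \Gamma(y,x)=f_X(x)\,E[S\,\omega(y-Y)\mid X=x].$$
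The function $\Gamma$ is observable, and
$$\Gamma(y,x)=\Omega(y-\varphi_\dagger(x),x). \tag{2.3}$$

**Lemma 2.1.** *Let Assumptions 2.1 and 2.2 hold. There are $\eta,\zeta,b,B>0$, depending only on $(p,L,\kappa,M)$, such that the following hold with $\mathcal U_j=\{u:f_U(u)\ge j\zeta\}$.*

*(i) For every $x$ there is $u$ with $|\Omega(u,x)|\ge4\eta$.*

*(ii) If $|\Omega(u,x)|\ge\eta$ for some $x$, then $u\in\mathcal U_4$.*

*(iii) $\mathcal U_1\subset[-B,B]$. For $u\in\mathcal U_1$ and $l\ge0$, the function $\partial_u^l\Omega(u,\cdot)$ is centered and $\|\partial_u^l\Omega(u,\cdot)\|_+\le C_l$.*

A first consequence is that a good starting value always exists. Let $\Psi:\mathbb R^L\to[0,1]$ be smooth, equal to $0$ on $|z|\le2\eta$ and equal to $1$ on $|z|\ge3\eta$. Put
$$\varphi_0(x)=\frac{\int y\,\Psi(\Gamma(y,x))\,dy}{\int\Psi(\Gamma(y,x))\,dy}. \tag{2.4}$$
This is the center of the outcome values at which the instrument visibly changes the density.

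**Proposition 2.2.** *Let Assumptions 2.1 and 2.2 hold, with $t(z)\le Cz^{-\nu}$ for some $\nu\ge p$. Then $\|\varphi_0-\varphi_\dagger\|_\nu\le C$.*

In the mild case we may take $\nu=a$, whatever the value of $s$. The centered starting error then lies in the range of $K^*$. This is the smoothness required by Definition 2.2 of CFF, although the norm need not be as small as that definition asks. The link condition gives no such guarantee for the starting value $E[Y\mid X]$, because $g$ records only differences across values of $W$.

To cover every $t$ in (2.2), we measure how rough the residual densities are in $x$:
$$R_J(\varphi)^2=\int_{\mathcal U_4}\big\|(I-\Pi_J)\,\Gamma(u+\varphi(\cdot),\cdot)\big\|^2du .$$
By Lemma 2.1(iii), there is a constant $C_0$ such that
$$\int_{\mathcal U_1}\|(I-\Pi_J)\Omega(u,\cdot)\|^2du\le C_0^2\,t(J)^2,\qquad J\ge1. \tag{2.5}$$
In particular, $R_J(\varphi_\dagger)\le C_0t(J)$. The next result is a converse.

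**Proposition 2.3.** *Let Assumptions 2.1 and 2.2 hold. There are an integer $m$ and $r_0\in(0,1]$, depending only on $(p,L,\kappa,M)$ and $\omega$, such that for all $J\ge1$ and all $h$ with $\|h\|_\infty\le r_0$,*
$$\|h\|\le C\big\{\|\Pi_{J+m}h\|+t(J)+R_J(\varphi_\dagger+h)\big\}.$$

For uniform statements we use a curvature condition of the kind imposed by Chen and Pouzo (2012). It is not needed at a fixed distribution.

**Assumption 2.3 (Curvature).** $\|\varphi-\varphi_\dagger\|_-\le M\|T(\varphi)\|_U$ for all $\varphi\in\Phi$.

**Corollary 2.4.** *Let Assumptions 2.1 and 2.2 hold, and fix $A>0$. Let $\varphi\in\Phi$ and $\sigma\ge0$ satisfy $R_J(\varphi)\le At(J)+\sigma$ for all integers $J\ge1$. Then*
$$\|\varphi-\varphi_\dagger\|\le C\big(\sigma+\|T(\varphi)\|_U^{1/2}\big)$$
*in each of the following cases.*

*(a) Assumption 2.3 holds and $\|\varphi-\varphi_\dagger\|_\infty\le r_0$.*

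*(b) $\partial_uf$ exists and is continuous, and $\|\varphi-\varphi_\dagger\|_\infty\le r_1$. Here $r_1\in(0,r_0]$ depends on $A$ and on the law of $(U,X,W)$.*

*Remark 1.* If $T'_\varphi$ obeys the upper inequality of Assumption 2.2, the proof of Lemma 2.1(iii) gives $R_J(\varphi)\le Ct(J)$. Part (b) with $\sigma=0$ then shows that $\varphi_\dagger$ is isolated among the solutions in $\Phi$ that satisfy the link condition. The neighborhood is an ordinary ball rather than an ellipsoid.

## 3. Estimation

We observe an IID sample $(Y_i,X_i,W_i)$, $i\le n$. The estimators are built as follows.

1. Let $\hat S_i$ be $S_i$ with sample frequencies in place of $P(W=w)$. Put
$$\hat T(\varphi)(u)=\frac1n\sum_i\hat S_i\,\mathbb 1\{Y_i-\varphi(X_i)\le u\}.$$

2. Take a bounded, compactly supported product kernel that is even and of order greater than $s$. Let $\mathcal K_N(x,x')$ be this kernel with bandwidth $1/N$, reflected at the boundary of the cube. Put
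$$\hat\Gamma_N(y,x)=\frac1n\sum_i\hat S_i\,\omega(y-Y_i)\,\mathcal K_N(x,X_i).$$

3. Let $\hat f_\varphi(u)=n^{-1}\sum_i\omega(u-Y_i+\varphi(X_i))$ and $\hat{\mathcal U}_\varphi=\{\hat f_\varphi\ge7\zeta/2\}$. With $N=n^{1/(3p)}$, put
$$\hat R_J(\varphi)^2=\int_{\hat{\mathcal U}_\varphi}\big\|(I-\Pi_J)\hat\Gamma_N(u+\varphi(\cdot),\cdot)\big\|^2du.$$

4. The main estimator $\hat\varphi$ is a measurable minimizer over $\Phi$, to within $1/n$, of
$$\|\hat T(\varphi)\|_\infty+\sup_{J=1,2,\dots}\big(\hat R_J(\varphi)-C_0t(J)\big)_+^2. \tag{3.1}$$
The first term measures dependence between the residuals and the instrument. The second penalizes candidates whose residuals violate the link condition.

5. If $t$ is unknown, put $\delta_n=n^{-1/2}\log n$. Let $\hat J$ be the least positive integer $J$ for which some $\varphi\in\Phi$ has $\|\hat T(\varphi)\|_\infty+\hat R_J(\varphi)^2\le\delta_n$. Let $\hat\varphi_{\rm ad}$ be such a function at $\hat J$, or zero if there is none.

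6. For marginal effects, take $N=n^{1/(2s+p)}$. Let $\hat\varphi_0$ be (2.4) computed from $\hat\Gamma_N$, with $0/0=0$ and with the integrals restricted to $|y|\le B'=B+\sup_\Phi\|\varphi\|_\infty$. Given $\nu\ge s$, put
$$\tilde\varphi=\Pi_J\hat\varphi+(\Pi_N-\Pi_J)\hat\varphi_0,\qquad J=n^{1/(4\nu)}.$$

## 4. Asymptotic Properties

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold.*

*(a) Under Assumption 2.3, uniformly over distributions and over $t$ satisfying (2.2),*
$$\big(E\|\hat\varphi-\varphi_\dagger\|^2\big)^{1/2}\le Cn^{-1/4}.$$

*(b) Suppose instead that $\partial_uf$ exists and is continuous. The same bound holds, with $C$ depending on the distribution, if $\varphi_\dagger$ is the only zero of $T$ in $\Phi$. Without uniqueness, it holds when (3.1) is minimized over a sufficiently small fixed neighborhood of $\varphi_\dagger$ in $\Phi$.*

**Corollary 4.2.** *Under Assumptions 2.1–2.3, $\|\hat\varphi_{\rm ad}-\varphi_\dagger\|\le Cn^{-1/4}(\log n)^{1/2}$ with probability tending to one, uniformly over distributions and over $t$.*

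**Corollary 4.3.** *Let Assumptions 2.1–2.3 hold.*

*(i) If $t(z)\le Cz^{-\nu}$ with $\nu\ge s$, then*
$$\big(E\|\tilde\varphi-\varphi_\dagger\|_1^2\big)^{1/2}\le C\big(n^{-(\nu-1)/(4\nu)}+n^{-(s-1)/(2s+p)}\big).$$

*(ii) In the mild case, $(E\|\hat\varphi-\varphi_\dagger\|_d^2)^{1/2}\le Cn^{-(s-d)/(2(s+a))}$ for $d=0,1$.*

Part (ii) shows that the penalty costs nothing when $s\ge a$.

## 5. Lower bounds with a binary instrument

Take $L=2$. Let $\mathcal P$ be the set of models satisfying Assumptions 2.1–2.3. Let $\mathcal P^-$ be the larger set obtained by dropping the upper inequality in Assumption 2.2. For $d=0,1$, define
$$\mathcal R_{n,d}(\mathcal P)=\inf_{\check\varphi}\sup_{\mathcal P}\big(E\|\check\varphi-\varphi_\dagger\|_d^2\big)^{1/2},$$
where the infimum is over all estimators.

**Theorem 5.1.** *Let $s>p$, and let $M$ be large enough given the other parameters. In the mild case, assume $a>3p(1+\kappa)/2$.*

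*(i) In the mild case, with $\bar s=s\vee a$,*
$$\mathcal R_{n,0}(\mathcal P)\asymp n^{-\frac{\bar s}{2(\bar s+a)}},\qquad \mathcal R_{n,1}(\mathcal P)\asymp n^{-\frac{\bar s-1}{2(\bar s+a)}}+n^{-\frac{s-1}{2s+p}}.$$

*(ii) In the severe case,*
$$\mathcal R_{n,0}(\mathcal P)\asymp n^{-1/4},\qquad \mathcal R_{n,1}(\mathcal P)=n^{-\left(\frac14\wedge\frac{s-1}{2s+p}\right)+o(1)}.$$
*If $s<2+p/2$, then $\mathcal R_{n,1}(\mathcal P)\asymp n^{-(s-1)/(2s+p)}$.*

*(iii) $\mathcal R_{n,0}(\mathcal P^-)$ is of order $n^{-s/(2(s+a))}$ in the mild case, and of order $(\log n)^{-s/\gamma}$ in the severe case.*

On these classes, the orders (1.2) are therefore minimax under the two-sided link condition exactly when $s\ge a$. Part (iii) shows that the whole improvement for $s<a$ is due to the upper inequality.

The least favorable designs assign each frequency of $\varphi$ its own interval of error values, on which $T$ is exactly linear. Their errors have polynomial tails in the mild case. When $\kappa\ge1$ they have mean zero, so the lower bounds also hold under the restriction $E(U)=0$ used by CFF.

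## 6. Conclusions

Under full independence, a two-sided link condition restricts the observable distribution. With the regularity and identification conditions above, this restriction yields the rate $n^{-1/4}$ even when the problem is severely ill-posed. Theorem 5.1 identifies classes on which no faster rate is possible.

The results have three limitations. The criterion (3.1) is nonconvex, and its tuning constants depend on $M$. The link is taken in the cosine basis, so the Hermite expansion in the Gaussian example of CFF is not covered. In the mild case, we have not proved a lower bound for $a\le3p(1+\kappa)/2$.

## A. Appendix

The standard facts (F1)–(F4) used below are stated in Section A.4.

### A.1. Proofs for Section 2

**Proof of Lemma 2.1.** The functions $f_{U,X}$ and $f_U$ are $LM$-Lipschitz, $g$ is $2LM$-Lipschitz, and $|g|\le2f_{U,X}$. Put $\eta=M^{-3}/10$. By Lipschitz continuity in $x$, there is $\zeta>0$ such that $f_{U,X}(u,x)\ge\eta/4$ for some $x$ implies $f_U(u)\ge4\zeta$. Choose $b$ with $4LMb\le\eta\wedge\zeta$. Then $|\Omega-g|\le\eta/2$, which gives (ii).

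For (i), let $h_j$ be bounded probability densities whose supports shrink to $x$. Then $Kh_j\to g(\cdot,x)$ uniformly. Keep only the frequencies $(1,0,\dots,0)$ and $(2,0,\dots,0)$ in the lower link inequality. Since $t(2)\ge M^{-2}$,
$$\sup_u|g(u,x)|^2\ge\|g(\cdot,x)\|_U^2\ge2M^{-6}(\cos^2\pi x_1+\cos^22\pi x_1)\ge\tfrac78M^{-6}>(5\eta)^2.$$

For (iii), let $u\in\mathcal U_1$. Then $f_U\ge\zeta/2$ on $[u-b,u+b]$, so $P(|U|\ge|u|-b)\ge b\zeta$. Markov's inequality bounds $|u|$. For any $h\in L^2$, the Cauchy–Schwarz inequality gives
$$|\langle\partial_u^l\Omega(u,\cdot),h\rangle|=\Big|\int\omega^{(l)}(u-u')(Kh)(u')\,du'\Big|\le C_l\|Kh\|_U\le C_lM\|h\|_-.$$
The remaining claims follow by duality. ∎

**Proof of Proposition 2.2.** By (2.3),
$$\varphi_0(x)-\varphi_\dagger(x)=\frac{\int u\,\Psi(\Omega(u,x))\,du}{\int\Psi(\Omega(u,x))\,du}.$$
Both integrands vanish unless $u\in\mathcal U_4\subset[-B,B]$. For such $u$, Lemma 2.1(iii) and (F1) give $\|\Psi(\Omega(u,\cdot))\|_\nu\le C$. Hence the numerator and denominator are bounded in $H^\nu$.

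By Lemma 2.1(i) and Lipschitz continuity, $|\Omega(\cdot,x)|\ge3\eta$ on an interval of length $c$. The denominator is therefore at least $c$, and (F1) bounds the ratio. ∎

**Proof of Proposition 2.3.** Fix $x$. By Lemma 2.1, $|\Omega(\cdot,x)|$ is below $\eta$ outside $[-B,B]$ and reaches $4\eta$. It therefore rises from $\eta$ to $4\eta$ along an interval on which it is at least $\eta$. That interval lies in $\mathcal U_4$, so
$$D(x):=\int_{\mathcal U_4}|\partial_u\Omega(u,x)|^2du\ge\frac{9\eta^2}{2B}.$$

The function $\partial_u\Omega$ is bounded and Lipschitz in $x$, uniformly in $u$. Given $\varepsilon>0$, take a Fejér mean in $x$. This gives $V(u,x)$, with frequencies $|k|\le m=m(\varepsilon)$, such that $\sup|V-\partial_u\Omega|\le\varepsilon$. Define
$$q(u,x)=\Omega(u+h(x),x)-\Omega(u,x),\qquad F(x)=\int_{\mathcal U_4}V(u,x)\cdot q(u,x)\,du.$$
Since $\partial_u^2\Omega$ is bounded, $F(x)=h(x)\{D(x)+O(\varepsilon+r_0)\}$. Fix $\varepsilon$ and $r_0$ small enough that $Fh\ge ch^2$ and $|F|\le C|h|$. For later use, also require $LMr_0\le\zeta/8$.

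The product $V\cdot\Pi_Jq$ has only frequencies below $J+m$. By (2.3) and (2.5),
$$\|(I-\Pi_{J+m})F\|\le C\int_{\mathcal U_4}\|(I-\Pi_J)q(u,\cdot)\|\,du\le C\{R_J(\varphi_\dagger+h)+t(J)\}.$$
Consequently,
$$\begin{aligned}c\|h\|^2&\le\langle F,\Pi_{J+m}h\rangle+\langle(I-\Pi_{J+m})F,h\rangle\\&\le C\|h\|\big\{\|\Pi_{J+m}h\|+R_J(\varphi_\dagger+h)+t(J)\big\}.\qquad∎\end{aligned}$$

**Proof of Corollary 2.4.** Put $h=\varphi-\varphi_\dagger$ and $r=\|h\|\le1$. Proposition 2.3 gives
$$r\le C_1\{\|\Pi_{J+m}h\|+t(J)+\sigma\}\qquad\text{for all }J.$$
We may assume $r>4C_1\sigma$. Let $J$ be the least positive integer with $C_1t(J)\le r/4$, and put $v=\Pi_{J+m}h$. Then $\|v\|\ge r/(2C_1)$.

By (2.2), $t(J+m)\ge M^{-m-1}t(J-1)\ge cr$. The last step uses minimality of $J$, or $t(0)=1$ when $J=1$. Hence
$$\|v\|\le r,\qquad\|v\|_+\le C,\qquad c_2r^2\le\langle v,h\rangle. \tag{A.1}$$

(a) We have $\langle v,h\rangle\le C\|h\|_-\le C\|T(\varphi)\|_U$.

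(b) By (A.1) and the lower link inequality, the functional $Kh'\mapsto\langle v,h'\rangle$ is bounded on the range of $K$. Let $\xi_v$ represent it in the closure of that range, so that $\|\xi_v\|_U\le C$. For fixed $h'$, we have $|\langle\xi_v,Kh'\rangle_U|\le r\|h'\|$. Thus $\xi_v\to0$ weakly along any sequence with $r\to0$.

By (2.1), $T(\varphi)=Kh+r^2Q_h$, where
$$Q_h(u)=\int\!\!\int_0^1(1-\theta)\,\partial_ug(u+\theta h(x),x)\,\frac{h(x)^2}{r^2}\,d\theta\,dx.$$
For $\|h\|_\infty\le1$, these functions are uniformly bounded and are equicontinuous on compact intervals. They therefore form a relatively compact subset of $L^2(f_U)$.

Weak convergence of a bounded sequence is uniform on compact sets. So there is $r_1$ such that $|\langle\xi_v,Q_h\rangle_U|\le c_2/2$ whenever $\|h\|_\infty\le r_1$. Then
$$c_2r^2\le\langle\xi_v,Kh\rangle_U\le C\|T(\varphi)\|_U+c_2r^2/2.\qquad∎$$

### A.2. Proofs for Section 4

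It suffices to consider large $n$. Let $F_\varphi$ and $\hat F_\varphi$ be the population and empirical distribution functions of $Y-\varphi(X)$. Put
$$Z=\sup_{\varphi\in\Phi}\big\{\|\hat T(\varphi)-T(\varphi)\|_\infty+\|\hat F_\varphi-F_\varphi\|_\infty\big\}.$$

**Lemma A.1.** *Under Assumption 2.1, $EZ^2\le C/n$.*

*Proof.* Up to a constant, $Z$ is bounded by the uniform deviation of sample means over the class $\mathbb 1\{W=w,\ Y-\varphi(X)\le u\}$. Every $Y-\varphi(X)$ has a density bounded by $LM$. Take an $\varepsilon^2$-net of $\Phi$ in the supremum norm and, for each element, $O(\varepsilon^{-2})$ quantiles of its residual. This gives brackets of $L^2$ size $C\varepsilon$. By (F2), the logarithm of their number is $O(\varepsilon^{-2p/s})$. Since $s>p$, (F3) applies. ∎

Let $\mathcal A=\{(y,x):y-\varphi_\dagger(x)\in\mathcal U_2\}$ and $\rho^2=\iint_{\mathcal A}|\hat\Gamma_N-\Gamma|^2$.

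**Lemma A.2.** *Let Assumptions 2.1 and 2.2 hold. Suppose $p\le\mu\le s$, $t(z)\le Cz^{-\mu}$ and $N=n^{1/(2\mu+p)}$. Then $E\rho^4\le CN^{-4\mu}$. With this bandwidth, $E\|\hat\varphi_0-\varphi_0\|^2\le CN^{-2\mu}$.*

*Proof.* Put $\bar\Gamma(y,x)=\int\mathcal K_N(x,x')\Gamma(y,x')\,dx'$.

*Variance.* The variables $\omega(y-Y_i)\mathcal K_N(x,X_i)$ are bounded by $CN^p$, have second moment at most $CN^p$, and have bounded mean. The difference $\hat S_i-S_i$ is a centered mean of bounded variables and does not depend on $i$. The fourth-moment bound for IID sums therefore gives, for every $(y,x)$,
$$E|\hat\Gamma_N-\bar\Gamma|^4\le C(N^p/n)^2=CN^{-4\mu}. \tag{A.2}$$

*Bias.* Since $f_U$ is Lipschitz, there is a smooth cutoff $\chi$ that equals one on $\mathcal U_{3/2}$, is supported in $\mathcal U_1$, and has derivatives bounded by constants. Let $\tilde\Omega(\lambda,\cdot)$ be the Fourier transform of $\chi\Omega$ in $u$. By Lemma 2.1(iii), $\|\tilde\Omega(\lambda,\cdot)\|_\mu$ decays faster than any power of $|\lambda|$. By (F1), $\|e^{-i\lambda\varphi_\dagger}\|_\mu$ grows at most polynomially. Fourier inversion and the algebra property show that
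$$\Gamma^\circ(y,x)=(\chi\Omega)(y-\varphi_\dagger(x),x)$$
satisfies $\sup_y\|\Gamma^\circ(y,\cdot)\|_\mu\le C$. Its smoothing bias is thus $O(N^{-\mu})$ in $L^2$.

The set $\Phi$ is equicontinuous. Hence, for large $n$, $\Gamma(y,x')=\Gamma^\circ(y,x')$ whenever $(y,x)\in\mathcal A$ and $|x-x'|\le C/N$. It follows that $\iint_{\mathcal A}|\bar\Gamma-\Gamma|^2\le CN^{-2\mu}$. Together with (A.2) and Jensen's inequality, this proves the first claim.

*Starting value.* Equicontinuity of $\Gamma$ gives $\sup|\bar\Gamma-\Gamma|\le\eta$ for large $n$. Outside $\mathcal A$ we have $|\Gamma|<\eta$, so $\Psi(\bar\Gamma)=\Psi(\Gamma)=0$ there. Therefore
$$|\Psi(\hat\Gamma_N)-\Psi(\Gamma)|\le C|\hat\Gamma_N-\bar\Gamma|+C\,\mathbb 1_{\mathcal A}|\bar\Gamma-\Gamma|.$$
The denominator of (2.4) is at least $c$, and $|\hat\varphi_0|\le B'$. So
$$|\hat\varphi_0-\varphi_0|\le C\int_{|y|\le B'}|\Psi(\hat\Gamma_N)-\Psi(\Gamma)|\,dy,$$
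and the second claim follows. ∎

**Proof of Theorem 4.1.** Use Lemma A.2 with $\mu=p$, and put $\Delta=Z+\rho^2+1/n$. Then $E\Delta^2\le C/n$. For any fixed $c_3>0$, the event $\Delta>c_3$ has probability $O(1/n)$. As $\Phi$ is bounded, we may work on its complement, with $c_3$ as small as needed.

Let $\varphi\in\Phi$ with $\|\varphi-\varphi_\dagger\|_\infty\le r_0$. Then
$$\|\hat f_\varphi-f_U\|_\infty\le Z\|\omega'\|_{L^1}+LMr_0+LMb\le\zeta/2.$$
Hence $\mathcal U_4\subset\hat{\mathcal U}_\varphi\subset\mathcal U_3$. Also, $(u+\varphi(x),x)\in\mathcal A$ for all $u\in\mathcal U_3$. The triangle inequality and (2.5) give, for all $J$,
$$\hat R_J(\varphi_\dagger)\le C_0t(J)+\rho,\qquad R_J(\varphi)\le\hat R_J(\varphi)+\rho. \tag{A.3}$$
The criterion (3.1) at $\varphi_\dagger$ is thus at most $Z+\rho^2$. It follows that
$$\|T(\hat\varphi)\|_\infty\le2\Delta,\qquad \hat R_J(\hat\varphi)\le C_0t(J)+\Delta^{1/2}\quad\text{for all }J. \tag{A.4}$$

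Put $h=\hat\varphi-\varphi_\dagger$. In case (a), $\|h\|_-\le2M\Delta$, $\|h\|_s\le2$ and $t(z)\ge M^{-z-1}$. By compactness of $\Phi$, $\|h\|_\infty\le r_0$ when $c_3$ is small, uniformly over the class. In case (b), $\|h\|_\infty\le r_1$. This follows from compactness and uniqueness of the zero, or from the restriction of the search.

Now (A.3) and (A.4) give $R_J(\hat\varphi)\le C_0t(J)+2\Delta^{1/2}$. Corollary 2.4 yields $\|h\|^2\le C\Delta$, and $E\Delta\le Cn^{-1/2}$. ∎

**Proof of Corollary 4.2.** Let $J^*$ be the least positive integer with $C_0t(J^*)\le\delta_n^{1/2}/2$. Then $t(J^*+m)\ge c\delta_n^{1/2}$. With probability tending to one, $\Delta\le\delta_n/16$. On that event, (A.3) shows that $\varphi_\dagger$ passes the test at $J^*$, so $\hat J\le J^*$.

Put $h=\hat\varphi_{\rm ad}-\varphi_\dagger$. As above, $\|h\|_-\le C\delta_n$ and $\|h\|_\infty\le r_0$. Since $\hat R_J$ is nonincreasing in $J$, (A.3) gives $R_{J^*}(\hat\varphi_{\rm ad})\le2\delta_n^{1/2}$. Apply Proposition 2.3, using $\|\Pi_{J^*+m}h\|\le\|h\|_-/t(J^*+m)$. ∎

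**Proof of Corollary 4.3.** (i) We have $J\le N$, and
$$\tilde\varphi-\varphi_\dagger=\Pi_J(\hat\varphi-\varphi_\dagger)+(\Pi_N-\Pi_J)(\hat\varphi_0-\varphi_0)+(\Pi_N-\Pi_J)(\varphi_0-\varphi_\dagger)-(I-\Pi_N)\varphi_\dagger.$$
In root mean squared $H^1$ norm, the four terms are of orders $Jn^{-1/4}$, $N^{1-s}$, $J^{1-\nu}$ and $N^{1-s}$. These bounds come, in turn, from Theorem 4.1, Lemma A.2 with $\mu=s$, Proposition 2.2 and $\varphi_\dagger\in\Phi$.

(ii) Interpolation gives $\|h\|_d\le\|h\|_-^{(s-d)/(s+a)}\|h\|_s^{(a+d)/(s+a)}$. Use (A.4), Assumption 2.3 and Jensen's inequality. ∎

### A.3. Proof of Theorem 5.1

**Upper bounds.** Parts (i) and (ii) follow from Theorem 4.1 and Corollary 4.3. Take $\nu=a$ in the mild case with $s\le a$, and $\nu$ arbitrarily large in the severe case.

For (iii), minimize $\|\hat T\|_\infty$ over $\Phi$ to within $1/n$. Assumption 2.3 gives $\|h\|\le C(Z+1/n)/t(J)+2J^{-s}$ for every $J$. Apply Lemma A.1 and optimize over $J$.

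**The design.** Both families of weights satisfy, for $z\ge0$ and $l,J\ge1$,
$$t(z)t(J)\le Ct(z+J),\qquad t(lJ)\le Ct(l)t(J). \tag{A.5}$$
In the severe case, these follow from $(z+J)^\gamma\le z^\gamma+J^\gamma$ and $(l^\gamma-1)(J^\gamma-1)\ge0$.

List the nonzero frequencies as $k(1),k(2),\dots$ in order of nondecreasing norm. Put $q_0=1$ and $q_{\pm i}=t_{k(i)}^{2/3}$. Consecutive $q_i$ have bounded ratios. Since $|k(i)|\asymp i^{1/p}$, the condition on $a$ gives $\sum_i(1+|i|)^\kappa q_i<\infty$.

Let $H=2+2\sup_\Phi\|\varphi\|_\infty$. Choose $\ell$ and a smooth function $\psi$ such that $\psi$ is supported in $|u|\le\ell/2-1$, equals one on $[-H,H]$, and integrates to zero. Let $f_*$ be the probability density whose logarithm, up to a constant, linearly interpolates the points $(i\ell,\log q_i)$. Then $f_*$ is even and has a finite moment of order $\kappa$. Moreover, $|f_*'|\le Cf_*$, and $f_*\asymp q_i$ on $|u-i\ell|\le\ell/2$.

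Fix an integer $J\ge1$ and let $\iota=(1,0,\dots,0)$. Call $k$ *special* if $k=lJ\iota$ for an integer $l\ge1$. For special $k$, let $i(k)$ be minus the rank of $l\iota$ in the list. For any other $k\neq0$, let $i(k)$ be the rank of $k$. The map $k\mapsto i(k)$ is injective. Define
$$G(u,x)=\lambda\sum_{k\ne0}\alpha_k\,\psi(u-i(k)\ell)\,e_k(x),\qquad\alpha_k=t_k\,q_{i(k)}^{-1/2},$$
where $\lambda>0$ is a small constant. The terms have disjoint supports in $u$. By (A.5),
$$\alpha_k=q_{i(k)}\ \text{ if $k$ is not special},\qquad\alpha_k\le Ct(J)\,q_{i(k)}\ \text{ if $k$ is special}. \tag{A.6}$$
Since $zt(z)^{2/3}$ is bounded, $|k|\alpha_k\le C$. Hence $G$ is Lipschitz, and $|\partial_u^lG|\le C\lambda f_*$ for $l\le2$. All these bounds are uniform in $J$.

**Three models.** Let $h=\epsilon e_{J\iota}$, where $0<\epsilon\le cJ^{-s}$ and $c$ is small enough that $h\in\Phi$ and $\|h\|_\infty\le1$. In each model the two values of $W$ are equally likely. The signs below correspond to these two values.

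| Model | $\varphi_\dagger$ | Density of $(U,X)$ given $W$ |
|---|---|---|
| $P_0$ | $0$ | $f_*(u)\pm G(u,x)$ |
| $P_1$ | $h$ | $f_*(u+h(x))\pm\{G(u,x)+h(x)\partial_uG(u,x)-m_1(u)\}$ |
| $P_2$ | $h$ | $f_*(u+h(x))\pm\{G(u+h(x),x)-m_2(u)\}$ |

Here
$$m_1(u)=\int h(x)\,\partial_uG(u,x)\,dx,\qquad m_2(u)=\int G(u+h(x),x)\,dx.$$
Only $k=J\iota$ contributes to $m_1$. A function of $h(x)$ depends only on $x_1$, is even, and has period $2/J$. It is therefore orthogonal to every $e_k$ with $k\ne0$ not special. So only special frequencies contribute to $m_2$, and the coefficient of $\psi(u+h(\cdot))$ on each of them is $O(\epsilon)$. By (A.6),
$$|m_1|+|m_2|+|m_1'|+|m_2'|\le C\lambda\,\epsilon\,t(J)\,f_*. \tag{A.7}$$

In each model, the term after $\pm$ integrates to zero in $x$ and also in $u$. For small $\lambda$ the densities are positive and comparable to $f_*$. Thus $U\perp W$, $X$ is uniform, and $Y$ has density $f_*$. In particular, $E(U)=0$ when $\kappa\ge1$. Since $\|\nabla h\|_\infty\le C$, Assumption 2.1 holds for large $M$.

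**Curvature and the lower link.** On $|u-i(k)\ell|\le H-1$, the term after $\pm$ equals $\lambda\alpha_ke_k(x)$ in all three models. Take $|u-i(k)\ell|\le1$. Then
$$(Kv)(u)=\tfrac12\lambda\alpha_kv_k\,(1,-1)$$
for every $v\in L^2$. By (2.1), $T(\varphi_\dagger+v)(u)$ has the same value whenever $\|v\|_\infty\le H-2$. On this interval $f_U\asymp q_{i(k)}$, and $\alpha_k^2q_{i(k)}=t_k^2$. Summing over $k$ proves the lower link inequality and Assumption 2.3. All three models therefore belong to $\mathcal P^-$.

**The upper link.** Let $K_j$ be the derivative under $P_j$. Disjointness of the supports gives
$$\|K_0v\|_U+\|\partial_uK_0v\|_U\le C\|v\|_-,$$
so $P_0\in\mathcal P$.

For centered $v$, we have $K_1v=K_0v+\partial_uK_0(hv)$. Multiplication by $e_{J\iota}$ sends a frequency $k$ to at most two frequencies $k'$, each with $|k|\le|k'|+J$. Each $k'$ arises from at most two $k$. By (A.5), $t_{k'}\le Ct_k/t(J)$, so
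$$\|hv\|_-\le C\,\frac{\epsilon}{t(J)}\,\|v\|_-.$$
Thus $P_1\in\mathcal P$ whenever $\epsilon\le t(J)$.

**Distances.** Compare the densities of the observables by putting $u=y-h(x)$. Under $P_2$ they differ from those under $P_0$ only through $m_2(y-h(x))$. Under $P_1$ they differ through $m_1(y-h(x))$ and a Taylor remainder bounded by $C\epsilon^2f_*(y)$. By (A.7),
$$\chi^2(P_2,P_0)\le C\epsilon^2t(J)^2,\qquad\chi^2(P_1,P_0)\le C\epsilon^2t(J)^2\quad\text{if }\epsilon\le t(J).$$
By (F4), the risk in $\|\cdot\|_d$ is at least $c\epsilon J^d$ whenever $\epsilon\,t(J)\le Cn^{-1/2}$. We make the following choices.

- For (i), use $P_1$ with $J=\lceil n^{1/(2(\bar s+a))}\rceil$ and $\epsilon=cJ^{-\bar s}$.
- For (ii), use $P_1$ with the least $J$ such that $t(J)\le n^{-1/4}$, and $\epsilon=ct(J)\asymp n^{-1/4}$.
- For (iii), use $P_2$ with the least $J$ such that $J^{-s}t(J)\le n^{-1/2}$, and $\epsilon=cJ^{-s}$.

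These give every claimed lower bound except the term $n^{-(s-1)/(2s+p)}$.

**The regression term.** Fix the law of $(U,X,W)$ under $P_0$. Combined with any $\varphi_\dagger\in\Phi$, it gives a model in $\mathcal P$. Take $N=n^{1/(2s+p)}$ and
$$\varphi_\theta=cN^{-s-p/2}\sum_{N\le|k|<2N}\theta_ke_k\in\Phi,\qquad\theta_k\in\{0,1\}.$$
The density satisfies $|\partial_uf|\le Cf$. Changing one $\theta_k$ therefore gives a $\chi^2$ divergence of at most $CN^{-2s-p}=C/n$. By (F4), the squared $H^1$ risk is at least $cN^p\cdot N^{2-2s-p}=cN^{2-2s}$. ∎

### A.4. Useful results

**(F1)** For $\nu>p/2$, $H^\nu$ is an algebra. If a vector-valued function $v$ ranges over a bounded subset of $H^\nu$ and $F$ is smooth, then $\|F(v)\|_\nu\le C\|F\|_{C^l}$, where $l$ depends only on $\nu$. These are the Moser estimates on the torus (Taylor, 2011, Chapter 13). Products and compositions preserve evenness.

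**(F2)** $\Phi$ is compact in the supremum norm. The logarithm of its $\varepsilon$-covering number is $O(\varepsilon^{-p/s})$ (Birman and Solomjak, 1967).

**(F3)** If a uniformly bounded class of functions has a bounded $L^2$ bracketing entropy integral, then $E\sup|(P_n-P)F|^2\le C/n$, where the supremum is over the class (van der Vaart and Wellner, 1996, Theorems 2.14.2 and 2.14.5).

**(F4)** If two laws have $\chi^2$ divergence at most $C/n$, the maximal root mean squared error of any estimator from $n$ observations is at least $c$ times the distance between their parameters. If the same divergence bound holds for all neighboring vertices of a hypercube with orthogonal edges, the maximal mean squared error is at least $c$ times the sum of the squared edge lengths, one for each direction (Tsybakov, 2009, Theorems 2.2 and 2.12).
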